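# A Short Proof of the Divide-and-Conquer Bound for Sparse Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_1$ regularized Gaussian likelihood problem can be approximated by splitting the variables into clusters and treating each cluster separately. The main theorem of Hsieh, Dhillon, Ravikumar and Banerjee (2012) bounds the resulting error in terms of the between-cluster covariances that exceed the regularization level. We give a short, self-contained proof of this theorem. We add the optimality conditions of the two estimators, and then read the resulting inequality in the eigenvalues of one estimator relative to the other. No duality, determinant inequality or mean value theorem is needed. The argument also removes the smallness hypothesis of the theorem and lowers its dimension factor from $p$ to $\sqrt p$.

## 1 Introduction

Let $S\succeq 0$ be the sample covariance matrix of $p$ jointly Gaussian variables, and let $\lambda>0$. A standard sparse estimate of the inverse covariance matrix is

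$$\Theta^*=\arg\min_{\Theta\succ0}\Big\{-\log\det\Theta+\operatorname{tr}(S\Theta)+\lambda\sum_{i,j}|\Theta_{ij}|\Big\}. \tag{1}$$

For large $p$, one would like to break (1) into smaller problems. By [5], this can be done exactly when the variables fall into clusters with $|S_{ij}|\le\lambda$ across clusters. For an arbitrary partition, [3] proposed assembling the cluster solutions into a block-diagonal matrix $\bar\Theta$ and using it as a warm start. Their Theorem 3 bounds both $\|\Theta^*-\bar\Theta\|_F$ and the distance between the two inverses, and it is the basis of their clustering criterion.

The argument in [3] has several stages. It first uses duality and Fischer's inequality to identify $\bar\Theta$ as the solution of a reweighted problem. It then constructs a dual feasible point and compares objective values through a perturbation lemma for $\log\det$. Finally, it invokes the mean value theorem twice. One of these last steps is not valid as written (see Section 4), and we are not aware of a later proof of the theorem.

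Related stability estimates for (1) are known. In [2, Theorem 4.2], smoothing and strong monotonicity show that $\Theta^*$ is Lipschitz in $S$, with any constant above $(p/\lambda)^2$. In [4, Lemma D.1], the optimality conditions give a leave-one-out bound with constant $(p/\lambda)^2$. These constants are not of the form required here. The delicate point is that the bound of [3] on the inverses may depend on the largest eigenvalue of $\bar\Theta$, but not on that of $\Theta^*$. The usual strong monotonicity estimate involves both.

In this paper, we work instead with a single number: the least $r$ such that $\bar\Theta/r\preceq\Theta^*\preceq r\bar\Theta$. This number does not change when both matrices are inverted, so one estimate for $r$ gives both halves of the theorem.

The ingredients are classical. Adding two optimality conditions is the standard monotonicity argument, and $\log r$ is Thompson's metric [8]. Our intermediate quantity is, up to normalization, the symmetrized Stein loss, which [7] used to analyze a sign-constrained Gaussian likelihood estimator. The passage from this loss to $r$ is an elementary counterpart of the gradient inequalities for self-concordant functions [6, Section 4.1], a theory applied to (1) in [9]. Our contribution is to combine these ideas into a direct proof, which assumes none of the cited results.

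Section 2 fixes the setting, and Section 3 contains the statements and proofs. Section 4 tests the new bound and the earlier argument on a two-variable example.

## 2 The Divide and Conquer Framework

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_{\max},\sigma_{\min}$ for the extreme singular values. The relation $A\preceq B$ means that $B-A$ is positive semidefinite.

The objective in (1) is strictly convex. It is at least $-\log\det\Theta+\lambda\operatorname{tr}\Theta$, so its sublevel sets are compact and it has a unique minimizer.

Fix a partition of $\{1,\dots,p\}$ into clusters $\mathcal V_1,\dots,\mathcal V_k$. Let $\Theta^{(c)}$ solve (1) with $S$ replaced by its principal submatrix on $\mathcal V_c$, and put

$$\bar\Theta=\operatorname{diag}(\Theta^{(1)},\dots,\Theta^{(k)}),\qquad \bar W=\bar\Theta^{-1},\qquad W^*=(\Theta^*)^{-1}.$$

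The quality of the partition is measured by the matrix

$$E_{ij}=\begin{cases}\max(|S_{ij}|-\lambda,\,0)&\text{if $i$ and $j$ lie in different clusters,}\\ 0&\text{otherwise.}\end{cases}$$

We need only the first-order optimality condition for (1) (see, e.g., [1]). The smooth part of the objective has gradient $S-\Theta^{-1}$. Varying the entry $\Theta_{ij}=\Theta_{ji}$ therefore shows that $(W^*-S)_{ij}$ is a subgradient of $\lambda|\cdot|$ at $\Theta^*_{ij}$. That is,

$$(W^*-S)_{ij}\,(x-\Theta^*_{ij})\le\lambda\big(|x|-|\Theta^*_{ij}|\big)\qquad\text{for all }x\in\mathbb R. \tag{2}$$

Applied to the sub-problems, this shows that (2) also holds with $(\bar W,\bar\Theta)$ in place of $(W^*,\Theta^*)$ whenever $i$ and $j$ lie in the same cluster.

## 3 Main Results: Bounding the Error of the Block-Diagonal Solution

We begin with the theorem to be proved. As in [3], it concerns the case $E\neq0$. When $E=0$, the two estimators coincide.

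**Theorem 1** ([3, Theorem 3]). *Let $E\ne0$, and suppose that $\|E\|_2\le(1-\gamma)/\|\bar W\|_2$ for some $\gamma>0$. Then*

$$\|W^*-\bar W\|_F<\frac{p\,\max(\sigma_{\max}(\bar W),\sigma_{\max}(W^*))}{\gamma\,\sigma_{\min}(\bar W)}\,\|E\|_F, \tag{3}$$

$$\|\Theta^*-\bar\Theta\|_F\le\frac{p\,\max(\sigma_{\max}(\bar\Theta),\sigma_{\max}(\Theta^*))^2\,\sigma_{\max}(\bar\Theta)}{\gamma\,\min(\sigma_{\min}(\Theta^*),\sigma_{\min}(\bar\Theta))}\,\|E\|_F. \tag{4}$$

We prove a stronger statement: both relative errors are at most

$$\varepsilon=\sigma_{\max}(\bar\Theta)\,\|E\|_F=\frac{\|E\|_F}{\sigma_{\min}(\bar W)}.$$

**Theorem 2.** *For every $S\succeq0$, every $\lambda>0$ and every partition,*

$$\|W^*-\bar W\|_2\le\varepsilon\max(\|\bar W\|_2,\|W^*\|_2),\qquad \|\Theta^*-\bar\Theta\|_2\le\varepsilon\max(\|\bar\Theta\|_2,\|\Theta^*\|_2).$$

*Proof.* Let $\Delta=\Theta^*-\bar\Theta$.

*Step 1: add the optimality conditions.* For all $i,j$,

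$$\begin{aligned}(S-W^*)_{ij}\,\Delta_{ij}&\le\lambda\big(|\bar\Theta_{ij}|-|\Theta^*_{ij}|\big),\\ (\bar W-S)_{ij}\,\Delta_{ij}&\le\lambda\big(|\Theta^*_{ij}|-|\bar\Theta_{ij}|\big)+E_{ij}|\Delta_{ij}|.\end{aligned}$$

The first line is (2) with $x=\bar\Theta_{ij}$. Within a cluster, the second line is (2) for the sub-problem, with $x=\Theta^*_{ij}$. Across clusters, it holds because $\bar W_{ij}=\bar\Theta_{ij}=0$ and $|S_{ij}|\le\lambda+E_{ij}$. Adding the two lines, summing over $i,j$ and applying Cauchy–Schwarz gives

$$q:=\operatorname{tr}\big[(\bar W-W^*)\Delta\big]\le\|E\|_F\,\|\Delta\|_F. \tag{5}$$

*Step 2: pass to eigenvalues.* Let $\mu_1,\dots,\mu_p>0$ be the eigenvalues of $C=\bar W^{1/2}\Theta^*\bar W^{1/2}$, and let $r=\max_i\max(\mu_i,1/\mu_i)\geq 1$. Expanding the trace,

$$q=\operatorname{tr}C+\operatorname{tr}C^{-1}-2p=\sum_i\frac{(\mu_i-1)^2}{\mu_i}\ \ge\ \frac{(r-1)^2}{r}, \tag{6}$$

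since some $\mu_i$ equals $r$ or $1/r$, and in either case its term is $(r-1)^2/r$.

Next, $\mu_i\le r$ gives $\|C-I\|_F^2=\sum_i(\mu_i-1)^2\le rq$. As $\Delta=\bar\Theta^{1/2}(C-I)\bar\Theta^{1/2}$, we get $\|\Delta\|_F\le\|\bar\Theta\|_2\sqrt{rq}$. Thus (5) yields $q\le\varepsilon\sqrt{rq}$, that is, $q\le\varepsilon^2r$. Comparing with (6),

$$1-1/r\le\varepsilon. \tag{7}$$

*Step 3: read off both bounds.* Both $C$ and $C^{-1}=\bar\Theta^{1/2}W^*\bar\Theta^{1/2}$ lie between $I/r$ and $rI$. Hence each of the pairs $(A,B)=(\Theta^*,\bar\Theta)$ and $(A,B)=(W^*,\bar W)$ satisfies $B\succeq A/r$ and $A\succeq B/r$. By (7),

$$-\varepsilon B\preceq A-B\preceq\varepsilon A,$$

and so $\|A-B\|_2\le\varepsilon\max(\|A\|_2,\|B\|_2)$. □

It remains to compare constants.

*Proof of Theorem 1.* Since $E\neq0$, we have $p\ge2$ and $\varepsilon>0$, and the hypothesis forces $\gamma<1$. In particular, $\sqrt p<p/\gamma$. Theorem 2 and the inequality $\|X\|_F\le\sqrt p\,\|X\|_2$ give, for each of the two pairs $(A,B)$,

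$$\|A-B\|_F\le\sqrt p\;\varepsilon\max(\|A\|_2,\|B\|_2)<\frac p\gamma\,\varepsilon\max(\|A\|_2,\|B\|_2). \tag{8}$$

For $(W^*,\bar W)$, this is (3). For $(\Theta^*,\bar\Theta)$, the right side of (4) is the right side of (8) multiplied by

$$\frac{\max(\sigma_{\max}(\bar\Theta),\sigma_{\max}(\Theta^*))}{\min(\sigma_{\min}(\Theta^*),\sigma_{\min}(\bar\Theta))}\ge1,$$

so (4) follows. □

Theorem 2 also covers $E=0$, where it gives $\Theta^*=\bar\Theta$. The exact decomposition of [5], whose weighted version is the first stage of the argument in [3], is therefore a consequence here.

## 4 A Two-Variable Example

Take $p=2$, two singleton clusters, $\lambda=1/4$ and $0<t<1/2$. The following input and solutions satisfy the optimality conditions (2), which are sufficient by convexity:

$$S=\begin{bmatrix}3/4&1/4+t\\1/4+t&3/4\end{bmatrix},\qquad \bar W=I,\qquad W^*=\begin{bmatrix}1&t\\t&1\end{bmatrix}.$$

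Indeed, $W^*-S=\lambda\operatorname{sign}(\Theta^*)$ entrywise, and $\bar W_{ii}=S_{ii}+\lambda$. Here $\|E\|_2=t$ and $\varepsilon=\sqrt2\,t$, so the hypothesis of Theorem 1 holds with $\gamma=1-t$.

### 4.1 Quality of the bound

The true error is $\|W^*-\bar W\|_2=t$, while Theorem 2 gives $\sqrt2\,t(1+t)$. Letting $t\to0$ shows that the constant in this bound cannot be improved by more than a factor of $\sqrt2$.

### 4.2 Comparison with the earlier argument

After bounding the difference of the dual objective values, [3] converts it into a distance by a mean value estimate. What that step requires is

$$|\log\det W^*-\log\det\bar W|>\frac{\|W^*-\bar W\|_F}{\max(\sigma_{\max}(\bar W),\sigma_{\max}(W^*))}.$$

In our example, the left side is $-\log(1-t^2)\sim t^2$ and the right side is $\sqrt2\,t/(1+t)$. The inequality therefore fails for small $t$: the gap in objective values is quadratic in the distance. The proof in Section 3 does not meet this difficulty, because both sides of (5) are of second order. It establishes the theorem of [3] with its original constants.

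## References

[1] O. Banerjee, L. El Ghaoui, and A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *Journal of Machine Learning Research*, 9, 2008.

[2] R. Chen, H. Xu, and H. Zähle. Distributional stability of sparse inverse covariance matrix estimators. arXiv:2407.05110, version of March 2026.

[3] C.-J. Hsieh, I. S. Dhillon, P. Ravikumar, and A. Banerjee. A divide-and-conquer procedure for sparse inverse covariance estimation. In *NIPS*, 2012.

[4] Z. Lyu, M. Kolar, and B. Aragam. Fast and consistent structure learning in graphical models via approximate cross-validation. arXiv:2611.30822, 2026.

[5] R. Mazumder and T. Hastie. Exact covariance thresholding into connected components for large-scale graphical lasso. *Journal of Machine Learning Research*, 13, 2012.

[6] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

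[7] J. A. Soloff, A. Guntuboyina, and M. I. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.

[8] A. C. Thompson. On certain contraction mappings in a partially ordered vector space. *Proceedings of the American Mathematical Society*, 14:438–443, 1963.

[9] Q. Tran-Dinh, A. Kyrillidis, and V. Cevher. Composite self-concordant minimization. *Journal of Machine Learning Research*, 16, 2015.
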